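# Unwrapped ADMM Made Easy: The Gradient Rate via a Rectangle Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldstein, Taylor, Barabin and Sayre showed that unwrapped ADMM drives the squared gradient of a smooth convex objective to zero with rate $O(1/k)$. Their proof rests on a general ADMM theorem of He and Yuan. We derive the same bound, with the same constant, by applying one identity about rectangles twice. The argument works directly on the iterates and invokes no convergence theorem, variational inequality, or splitting operator. It also settles the role of initialization. The bound holds at every iteration if the initial multiplier matches the initial gradient, and from the third iteration onward for any start. Without the matching condition it can fail at the first two iterations.

## 1. Introduction

This note concerns the model fitting problem

$$
\text{minimize}\quad f(Dx), \tag{1}
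$$

with data $D\in\mathbb R^{m\times n}$ and a convex loss $f$. Goldstein et al. (2015) solve (1) by *unwrapped ADMM*, which alternates a least-squares solve over all the data with a proximal step on $f$. Their main theorem (Theorem 2 there) bounds the squared gradient of (1) at the $k$th iterate by an explicit multiple of $1/k$. Most of the work is delegated to a residual estimate of He and Yuan (2015).

We prove the theorem from scratch, starting from one observation. Subtracting a single residual vector from both the split variable and the multiplier leaves two *perpendicular* vectors. Each iteration therefore determines a rectangle, and both estimates needed for the rate can be read off its corners.

The original statement places no condition on the starting point, and in that generality it is false for $k=1$ and $k=2$. Section 5 proves it for every other $k$, and for all $k\ge1$ under the condition that the original argument uses implicitly. Section 6 gives the counterexample.

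## 2. Related Work

The shortest existing route that we know of goes through operator theory. ADMM is a form of Douglas–Rachford splitting (Gabay, 1983; Eckstein & Bertsekas, 1992), whose iteration map is firmly nonexpansive (Lions & Mercier, 1979). The squared steps of such a map are summable and nonincreasing, hence $O(1/k)$. This principle goes back to Brézis and Lions (1978, Proposition 8); see also Demanet and Zhang (2013, Lemma A.1) and Davis and Yin (2016). Gu and Yang (2019) found the sharp constant. Direct analyses of ADMM combine subgradient inequalities instead (Wang & Banerjee, 2013; He & Yuan, 2015).

Several of our ingredients come from this literature. We keep the summation step of Brézis and Lions, and the energy $E_k$ below is that of Boyd et al. (2010). The residual $r^k$ is the Douglas–Rachford step, and Wang and Banerjee already compare it with the usual ADMM residuals. The rectangle identity is the classical "British flag theorem," and an equivalent identity underlies the partial inverse of Spingarn (1983). Our passage from residual to gradient is the familiar estimate for a gradient mapping (Nesterov, 2013).

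The contribution here is to obtain both ADMM inequalities as instances of that one identity, with no reformulation of the method, and to determine exactly which iterations satisfy the stated bound from every start.

## 3. Background

Throughout, $f:\mathbb R^m\to\mathbb R$ is convex, $\nabla f$ is $L$-Lipschitz, and (1) has a minimizer $x^\star$. No rank condition is placed on $D$. Unwrapped ADMM minimizes $f(y)$ subject to $y=Dx$ as follows.

> **Algorithm 1: Unwrapped ADMM** (Goldstein et al., 2015)
>
> Given $y^0,\lambda^0\in\mathbb R^m$ and $\tau>0$, repeat for $k=0,1,\dots$
>
> 1. $x^{k+1}\in\arg\min_x \|Dx-y^k+\lambda^k\|^2$
> 2. $y^{k+1}=\arg\min_y f(y)+\frac{\tau}{2}\|Dx^{k+1}-y+\lambda^k\|^2$
> 3. $\lambda^{k+1}=\lambda^k+Dx^{k+1}-y^{k+1}$

The optimal split variable and multiplier are $y^\star=Dx^\star$ and $\lambda^\star=\nabla f(y^\star)/\tau$. Optimality of $x^\star$ says that $D^T\lambda^\star=0$.

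Call an index $k$ *matched* if $\nabla f(y^k)=\tau\lambda^k$. The optimality condition for step 2, combined with step 3, shows that every $k\ge1$ is matched. The index $0$ may or may not be.

## 4. The Geometry of an Iteration: One Residual, One Rectangle

Define the residual $r^k=y^k-Dx^{k+1}$. This definition and the normal equations of step 1 give

$$
y^k-r^k\in\operatorname{range}D,\qquad \lambda^k-r^k\in\ker D^T, \tag{2}
$$

and these two subspaces are orthogonal. Step 3 reads

$$
y^{k+1}+\lambda^{k+1}=y^k+\lambda^k-r^k. \tag{3}
$$

Now let $a,b,r$ be any vectors with $a-r\perp b-r$ and $\langle a,b\rangle\ge0$. The points $r,\ a,\ a+b-r,\ b$ are the corners of a rectangle, and

$$
\boxed{\;\|r\|^2+\|a+b-r\|^2=\|a\|^2+\|b\|^2\le\|a+b\|^2.\;} \tag{4}
$$

Indeed, the first expression minus the second is $2\langle a-r,b-r\rangle=0$, and the third minus the second is $2\langle a,b\rangle\ge0$. Note that the equality uses only perpendicularity.

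## 5. Convergence Theory

**Theorem 1.** *Let $C=(L+\tau)^2\rho(D^TD)$, where $\rho$ is the spectral radius. The iterates of Algorithm 1 satisfy*

$$
\|D^T\nabla f(Dx^k)\|^2\le C\,\frac{\|y^0-Dx^\star\|^2+\|\lambda^0-\lambda^\star\|^2}{k} \tag{5}
$$

*(a) for all $k\ge1$ if $\nabla f(y^0)=\tau\lambda^0$, and (b) for all $k\ge3$ with arbitrary $y^0,\lambda^0$.*

*Proof.* Write

$$
E_k=\|y^k-y^\star\|^2+\|\lambda^k-\lambda^\star\|^2,\qquad e^k=(y^k-y^\star)+(\lambda^k-\lambda^\star),
$$

so that $e^{k+1}=e^k-r^k$ by (3). For a matched index $k$, take $(a,b,r)$ to be either of the triples

$$
(y^k-y^\star,\ \lambda^k-\lambda^\star,\ r^k),\qquad (y^k-y^{k+1},\ \lambda^k-\lambda^{k+1},\ r^k-r^{k+1}).
$$

In both cases (2) gives $a-r\in\operatorname{range}D$ and $b-r\in\ker D^T$, so $a-r\perp b-r$. In both cases $a$ is a difference of two points and $\tau b$ is the difference of their gradients, so $\langle a,b\rangle\ge0$ by convexity. The sum $a+b$ is $e^k$ for the first triple and, by (3), $r^k$ for the second. Thus (4) yields

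$$
\|r^k\|^2+\|e^{k+1}\|^2=E_k\le\|e^k\|^2, \tag{6}
$$

$$
\|r^k-r^{k+1}\|^2+\|r^{k+1}\|^2\le\|r^k\|^2. \tag{7}
$$

Moreover $D^T\nabla f(y^k)=\tau D^T\lambda^k=\tau D^Tr^k$ by (2), and so

$$
\|D^T\nabla f(Dx^{k+1})\|^2=\big\|D^T\big(\nabla f(y^k-r^k)-\nabla f(y^k)+\tau r^k\big)\big\|^2\le C\|r^k\|^2. \tag{8}
$$

(a) Every index is matched. By (6), $\|r^j\|^2\le E_j-E_{j+1}$, and by (7), $\|r^j\|$ is nonincreasing. Hence

$$
k\|r^{k-1}\|^2\le\sum_{j=0}^{k-1}\|r^j\|^2\le E_0,
$$

and (8) gives (5).

(b) Now (6)–(8) hold for $k\ge1$. The equality in (6) also holds at $k=0$, so $\|e^1\|^2\le E_0$. Fix $k\ge2$. Expanding the squares in (6) at index $k$ and in (7) at index $k-1$ gives

$$
\langle e^k,r^k\rangle\ge\|r^k\|^2,\qquad \langle r^{k-1},r^k\rangle\ge\|r^k\|^2.
$$

Since $e^k+r^{k-1}=e^{k-1}$, adding these and applying Cauchy–Schwarz gives $\|e^{k-1}\|\ge2\|r^k\|$. Summing (6) and using (7) as before,

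$$
E_0\ge\|e^1\|^2\ge\sum_{j=1}^{k-2}\|r^j\|^2+\|e^{k-1}\|^2\ge(k+2)\|r^k\|^2.
$$

By (8), this implies (5) at the iterate $x^{k+1}$, for every $k+1\ge3$. $\square$

The inequality $\|e^{k-1}\|\ge2\|r^k\|$ proved in part (b) corresponds to the first nontrivial case of the sharp bound of Gu and Yang (2019).

Working with a single residual also improves the constant. The Baillon–Haddad (1977) inequality states that $w=\nabla f(y)-\nabla f(y-r)$ satisfies $\|w\|^2\le L\langle w,r\rangle$. Equivalently, $\|w-\frac L2r\|\le\frac L2\|r\|$, and so $\|\tau r-w\|\le\big(\frac L2+|\tau-\frac L2|\big)\|r\|$. Therefore (8) and Theorem 1 remain true with the smaller constant $\max\{\tau,L-\tau\}^2\rho(D^TD)$.

## 6. Discussion

### 6.1 Effect of Initialization

The restriction $k\ge3$ in part (b) cannot be removed. Take

$$
m=n=1,\quad D=1,\quad \tau=1,\quad f(y)=\tfrac{19}{2}y^2,\quad y^0=2,\quad \lambda^0=-1.
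$$

Then $x^\star=\lambda^\star=0$, $E_0=5$ and $C=400$. Algorithm 1 produces $x^1=3$, $y^1=0.1$, $\lambda^1=1.9$ and $x^2=-1.8$, so (5) fails twice:

| $k$ | Left side of (5) | Right side of (5) |
|---|---|---|
| 1 | 3249 | 2000 |
| 2 | 1169.64 | 1000 |

The cause is that the residual estimate, in the form quoted by Goldstein et al., needs a matched start. In this example their Corollary 1 at $k=0$ would read $12.02\le5$. The need for such a condition in ADMM energy estimates is known; see, for example, Yalamanda and Singh (2026, Theorem 8.1).

The failure is never by more than a factor of two. For $k=2$, combine (8) with $\|r^1\|^2\le\|e^1\|^2\le E_0$. For $k=1$, the vector $Dx^1-y^\star$ is the orthogonal projection of $(y^0-y^\star)-(\lambda^0-\lambda^\star)$ onto $\operatorname{range}D$, so its squared norm is at most $2E_0$. Since $D^T\nabla f(y^\star)=0$, it follows that $\|D^T\nabla f(Dx^1)\|^2\le2L^2\rho(D^TD)E_0\le 2CE_0$.

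### 6.2 Comparison with Earlier Proofs

Written out in full, the original proof includes the analysis of He and Yuan. That analysis requires a variational inequality formulation, a contraction estimate, and a separate monotonicity argument. Two different residuals must then be converted into a gradient. Here, contraction and monotonicity are the same formula (4), and there is only one residual.

The operator route must identify ADMM with a Douglas–Rachford iteration, show that two reflections are nonexpansive, deduce that the averaged composition is firmly nonexpansive, and translate back to the original variables. Formula (4) replaces all four steps.

The standard fixed-point bound also does not give (5) as it stands. From a matched start its numerator is $\|e^0\|^2$, which can be as large as $2E_0$. From an arbitrary start it loses an iteration and has denominator $k-1$. The middle term of (4) supplies the right numerator, and part (b) recovers the lost iteration.

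The brevity does not depend on the special form of (1). Appendix A obtains the general He–Yuan estimate from the same two substitutions.

## 7. Conclusion

The gradient rate of unwrapped ADMM follows from comparing each iterate with the optimum and with its successor. Both comparisons are instances of one rectangle identity, and the only properties of $\nabla f$ required are monotonicity and Lipschitz continuity. The original bound holds at every iteration from a matched start, and at all but the first two from any start.

## Appendix A. The Residual Bound for General ADMM

This appendix is not needed for Theorem 1. Consider minimizing $g(x)+h(y)$ subject to $Ax+By=0$, with $g$ and $h$ proper and convex. Let $(x^\star,y^\star,\lambda^\star)$ satisfy

$$
Ax^\star+By^\star=0,\qquad -\tau A^T\lambda^\star\in\partial g(x^\star),\qquad -\tau B^T\lambda^\star\in\partial h(y^\star).
$$

Assume that the ADMM subproblems have solutions and that the start is matched, meaning $-\tau B^T\lambda^0\in\partial h(y^0)$.

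Put $v^k=-By^k$, $v^\star=-By^\star$ and $r^k=v^k-Ax^{k+1}$. The three ADMM updates then read

$$
-\tau A^T(\lambda^k-r^k)\in\partial g(x^{k+1}),\qquad -\tau B^T\lambda^{k+1}\in\partial h(y^{k+1}),\qquad v^{k+1}+\lambda^{k+1}=v^k+\lambda^k-r^k.
$$

Define $E_k$ and the two triples of Section 5 with $v$ in place of $y$. Monotonicity of $\partial h$ gives $\langle a,b\rangle\ge0$, and monotonicity of $\partial g$ gives $\langle a-r,b-r\rangle\le0$. So (4) holds with its equality replaced by "$\le$", and the two triples yield

$$
\|r^k\|^2+E_{k+1}\le E_k,\qquad \|r^{k+1}\|^2\le\|v^k-v^{k+1}\|^2+\|\lambda^k-\lambda^{k+1}\|^2\le\|r^k\|^2.
$$

Summing as in part (a) gives the estimate of He and Yuan:

$$
\|B(y^{k+1}-y^k)\|^2+\|Ax^{k+1}+By^{k+1}\|^2\le\|r^k\|^2\le\frac{\|B(y^0-y^\star)\|^2+\|\lambda^0-\lambda^\star\|^2}{k+1}.
$$
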